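\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{amsthm}
\usepackage{array}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\tstar}{t_*}
\newcommand{\Wn}{\mathcal W_n}
\newcommand{\Lop}{\mathcal L}
\newcommand{\rough}{\mathfrak m}

\title{Tilt intervals with an almost nowhere differentiable\\ BFGS trial rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lewis and Overton conjectured that BFGS, with their doubling--bisection line search and Armijo parameter zero, converges on $\max\{x,-ux\}$ at a trial-normalized rate that depends only on the tilt $u$. Chen disproved this with periodic executions that start from a null set of initial data. We show that the rate remains irregular when null sets are ignored. For each integer $n\ge5$, we give an explicit interval of tilts just above $n$ on which almost every initialization has the same rate $r(u)$. On these intervals $r$ is locally log-Lipschitz but almost nowhere differentiable, so it is monotone on no subinterval. At the left endpoints with $n$ even, an open set of initializations of full measure needs $2u\ln u+O(u)$ trials per bit of accuracy, matching to leading order an upper bound for all executions. The proof traps the line search in a two-branch expanding map and shows that the fluctuations caused by the two orbits of its discontinuity cannot cancel.
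\end{abstract}

\section{Introduction}\label{sec:introduction}

On many nonsmooth problems, BFGS appears to converge linearly in the number of function evaluations. Lewis and Overton~\cite{LO2008,LO2013} studied this experimentally and found rates that vary consistently with the problem parameters. Recent constructions limit what can hold in general: Xie~\cite{Xie2026} gives convex examples of failure, and arbitrarily slow linear convergence is exhibited in~\cite{Slow2026}. Here we ask how regularly the rate depends on the problem in a case where it exists.

The model is the tilted absolute value
\begin{equation}\label{eq:fu}
 f_u(x)=\max\{x,-ux\},\qquad u>0,
\end{equation}
with the Lewis--Overton line search and Armijo parameter zero. Conjecture~4.1 of~\cite{LO2008} predicts a rate per trial that is a function of $u$ alone. Chen~\cite{Chen2026} refuted it by finding, for each $u\in(9/5,13/6)$, two executions that are periodic up to scale and have different rates. A random initialization misses these executions almost surely. One might therefore hope to recover a well-behaved function $r(u)$ by discarding a null set of initial data.

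We show that this is impossible. For each integer $n\ge5$ we construct an interval
\[
 \Wn=[u_n,v_n),\qquad
 u_n=n+\frac1n+O(n^{-2}),\qquad v_n=n+\frac3{2n}+O(n^{-2}),
\]
the first being $\mathcal W_5\approx[5.228,5.244)$. For every $u\in\Wn$, almost all initializations have a common rate $r(u)$. Our main result, Theorem~\ref{thm:main}, says that
\[
 |r(u)-r(v)|=O\Bigl(|u-v|\ln\frac1{|u-v|}\Bigr)
\]
locally on $\Wn$, and that \emph{$r$ fails to be differentiable at almost every point of $\Wn$}. In particular, increasing the tilt both speeds up and slows down the typical execution within every subinterval. The same intervals give a sharp lower bound. At $u=u_n$ with $n$ even, an open set of initializations of full measure attains the worst-case cost of $2u\ln u+O(u)$ trials per bit (Theorem~\ref{thm:rate}). The regularity results concern only the intervals $\Wn$.

We start from Chen's scale-free reduction. The use of ergodic theory for renormalized search algorithms was developed by Pronzato, Wynn and Zhigljavsky~\cite{PWZ2000}. In dynamics, nondifferentiability of long-run averages is called failure of linear response. For piecewise expanding maps, the modulus $h\ln(1/h)$ goes back to Keller~\cite{Keller1982}; non-Lipschitz examples appear in~\cite{Baladi2007,BS2008,KHK2008}. The closest result is that of de Lima and Smania~\cite{dLS2018}. For transversal families of mixing piecewise expanding unimodal maps, they show that averages of Lipschitz observables with nonzero asymptotic variance are Lipschitz on no parameter set of positive measure. Their maps are continuous and have one critical orbit. Our map has a jump, hence two critical orbits, whose contributions have opposite signs and could cancel. We exclude cancellation by showing that the two contributions are rescalings of one uniformly rough function and have unequal weights.

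Section~\ref{sec:dynamics} groups the iterations in pairs and gives the general upper bound. Section~\ref{sec:trap} constructs the intervals and the almost-sure rate. Section~\ref{sec:rough} proves the main result, and Section~\ref{sec:consequence} returns to the conjecture.

\section{Trial-normalized rate and two-step dynamics}\label{sec:dynamics}

At $x\ne0$, with inverse-Hessian approximation $H>0$, the trial points are $x-tHf_u'(x)$. Throughout, the Armijo parameter is $c_1=0$, so that the Armijo test asks for strict decrease, and the weak Wolfe parameter $c_2\in(0,1)$ is arbitrary. The search starts at $t=1$ and doubles $t$ after each Wolfe failure until Armijo first fails. It then bisects between the largest Wolfe failure, or $0$ if there is none, and the smallest Armijo failure~\cite[Algorithm~2.6]{LO2008}. After an accepted step, $H$ becomes the secant quotient. An execution terminates if a trial point is zero.

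For a nonterminating execution, let $T_i$ be the total number of trials used to reach the iterate $x_i$. Its rate, as in~\cite{Chen2026}, and its cost in trials per bit are
\[
 \rho=\limsup_{i\to\infty}f_u(x_i)^{1/T_i},
 \qquad
 \kappa=-\frac1{\log_2\rho}.
\]
Measure always means Lebesgue measure. Put
\[
 a=1+\frac1u,\qquad b=1+u,\qquad \beta=ab=a+b,\qquad
 \tstar=\frac{x}{Hf_u'(x)},
\]
and let $\vartheta=a$ for $x>0$ and $\vartheta=b$ for $x<0$. We use the following direct computations from~\cite[Propositions~2.1 and~2.2]{Chen2026}. A trial fails Wolfe if $t<\tstar$, is accepted if $\tstar<t<\vartheta\tstar$, and fails Armijo if $t\ge\vartheta\tstar$. An accepted step changes the sign of $x$ and acts by
\begin{equation}\label{eq:step}
 \tstar\longmapsto\vartheta\Bigl(1-\frac{\tstar}{t}\Bigr),
 \qquad
 H\longmapsto\frac{t\vartheta}{\beta}H.
\end{equation}

At a negative iterate that follows a positive one, \eqref{eq:step} gives
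\[
 z:=b\tstar\in(0,a),\qquad f_u(x)=\frac{u^2}{b}\,zH.
\]
The two line searches leading from such an iterate to the next negative iterate form a \emph{round}.

\begin{lemma}[One round]\label{lem:round}
Let $u\ge2$, and let $k\ge0$ be the integer with $y:=2^kz\in(1,2]$. The first search accepts $2^{-k}$ after $k+1$ trials and leads to $\tstar=b-y$. If the second search accepts $t$, then $t<b$, and the round acts by
\begin{equation}\label{eq:round}
 z_+=\frac\beta t\,(y+t-b),\qquad H_+=\frac{t}{2^k\beta}\,H.
\end{equation}
The round uses at most $k+B$ trials, where $B=2\log_2u+O(1)$.
\end{lemma}

\begin{proof}
The first acceptance interval is $(z/b,z)$. The trials $2^{-i}$ with $i<k$ are at least $z$, and $2^{-k}$ lies in the interval because $1<y\le2<b$. Applying \eqref{eq:step} twice gives the formulas.

In the second search $\tstar\in[u-1,u)$, so $t<au=b$, and the acceptance interval has length $\tstar/u\ge1/2$. Doubling takes at most $\log_2u+2$ trials. If bisection follows, it starts from a bracket of length less than $u$. Every later bracket contains the acceptance interval, so there are at most $\log_2u+2$ bisections.
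\end{proof}

\begin{proposition}[Upper bound]\label{prop:upper}
For $u\ge2$, every nonterminating execution has $\kappa\le2u\ln u+O(u)$, with an absolute implied constant.
\end{proposition}

\begin{proof}
A round lowers $\log_2H$ by more than $k+\log_2a$ and uses at most $k+B$ trials. The function value at its start is at most $uH$. After its first $k+1$ trials the value is at most $u2^{-k}H$. Hence $\kappa\le B/\log_2a=2u\ln u+O(u)$.
\end{proof}

\section{A family of trapping intervals}\label{sec:trap}

Fix an integer $n\ge5$. For $u\in(n,n+1)$ write
\[
 \theta=u-n,\qquad \delta=n+1-\beta(1-\theta),
\]
and define
\begin{equation}\label{eq:window}
 \Wn=\bigl\{u\in(n,n+1):\ u\theta\ge a,\ \ (2\beta+1)\delta<n+1\bigr\}.
\end{equation}
The rounds will be described by the two affine maps
\begin{equation}\label{eq:branches}
\begin{aligned}
 F_0(\xi)&=s_0\xi+m, & s_0&=\frac{2\beta}{n}>2, & m&=\frac{1-\delta}{n},\\
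 F_1(\xi)&=s_1\xi+\ell, & s_1&=\frac{\beta}{n+1}>1, & \ell&=-\frac{\delta}{n+1}.
\end{aligned}
\end{equation}

\begin{lemma}[The parameter intervals]\label{lem:window}
The set $\Wn$ is a nondegenerate interval $[u_n,v_n)$, where $u_n$ is the root of $u^3-nu^2-u-1$ in $(n,n+1)$. Its endpoints have the asymptotics stated in Section~\ref{sec:introduction}. On $\Wn$ we have $0<\delta<1/2$, $\theta<3/10$, and
\begin{equation}\label{eq:invariance}
 \ell<0<m<\frac1u,\qquad F_0(\ell)>\ell,\qquad F_1(\xi)<\xi\quad\text{for }\xi<\frac1u.
\end{equation}
\end{lemma}

\begin{proof}
The function $u\theta-a$ increases and vanishes at $u_n$. Primes will denote derivatives in $u$. Since $0<\beta'<1$ and $b(1-\theta)=n+1-u\theta$,
\begin{equation}\label{eq:delta}
 \delta'=\beta-\beta'(1-\theta)>n+1,\qquad
 \delta=au\theta-\frac{n+1}{u}.
\end{equation}
At $u_n$ this gives $\delta=a^2/u$ and $(2\beta+1)\delta=a^2(2+5/u+2/u^2)<5$. The product $(2\beta+1)\delta$ increases from there and exceeds $n+1$ near $u=n+1$. Thus $\Wn=[u_n,v_n)$ with $v_n>u_n$.

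On this interval $0<\delta<1/2$, so \eqref{eq:delta} gives $u\theta<3/2$ and hence $\theta<3/10$. We have $u\theta=1+O(1/n)$ at $u_n$. At $v_n$ we have $\delta=1/2+O(1/n)$ and so $u\theta=3/2+O(1/n)$. These are the stated asymptotics.

Since $u\delta>1$ on $\Wn$, we get $u(1-\delta)<n$, that is, $m<1/u$. The rest of \eqref{eq:invariance} follows from $s_1>1$ and the identities
\begin{equation}\label{eq:endpoints}
 F_0(\ell)-\ell=\frac{n+1-(2\beta+1)\delta}{n(n+1)},\qquad
 F_1\Bigl(\frac1u\Bigr)-\frac1u=\frac{a(a-u\theta)}{n+1}.\qedhere
\end{equation}
\end{proof}

\begin{lemma}[Three possible steps]\label{lem:table}
Suppose $u\in(n,n+1)$ and $u\theta\ge a$. Put $y_*=1+u\theta/b$, so that $a\le y_*<1+\theta$. For $y\ne1+\theta$, the second search of a round is given by
\begin{equation}\label{eq:table}
\begingroup
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c}
 \text{case}&\text{range of }y&t&z_+\\ \hline
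 \mathrm{I}&1<y<y_*&n+1&\beta(y-\theta)/(n+1)\\
 \mathrm{II}&y_*\le y<1+\theta&n+\frac12&\beta(y-\theta-\frac12)/(n+\frac12)\\
 \mathrm{III}&1+\theta<y\le2&n&\beta(y-1-\theta)/n.
\end{array}
\endgroup
\end{equation}
In cases $\mathrm{I}$ and $\mathrm{III}$ its number of trials $\nu(t)$ depends only on $t$, and
\begin{equation}\label{eq:nu}
 \lceil\log_2t\rceil+1\le\nu(t)\le2\lceil\log_2t\rceil,
\end{equation}
with equality on the right when $t$ is odd.
\end{lemma}

\begin{proof}
Here $\tstar=b-y>1$, so the search tests only integers until its bracket has length one. Note that $b-y_*=(n+1)/a=n+\theta/b$. The three cases give, respectively,
\begin{gather*}
 n<\tstar<n+1<a\tstar<n+2,\qquad
 n<\tstar<n+\tfrac12<a\tstar\le n+1,\\
 n-1<\tstar<n<a\tstar<n+1.
\end{gather*}
The last chain uses $a(u-1)=u-1/u>n$. These chains determine $t$, and \eqref{eq:round} gives $z_+$. When $t$ is an integer, smaller integers fail Wolfe and larger ones fail Armijo. Doubling then takes $\lceil\log_2t\rceil+1$ trials. Bisection takes at most $\lceil\log_2t\rceil-1$, with equality for odd $t$.
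\end{proof}

For $u\in\Wn$, let $K=K_u=[\ell,m]$. Define $F=F_0$ on $[\ell,0]$ and $F=F_1$ on $(0,m]$. By \eqref{eq:invariance}, $F$ maps $K$ into itself. Put
\[
 N_0=2+\nu(n),\qquad N_1=1+\nu(n+1).
\]

\begin{proposition}[Capture]\label{prop:capture}
For each $u\in\Wn$ there is an open set $\mathcal U_u$ of initial data $(x_0,H_0)$, with null complement, from which the execution does not terminate and $\xi=z-1$ eventually lies in $K$. From then on each round replaces $\xi$ by $F(\xi)$. A round that uses $F_i$ takes $N_i$ trials and divides $H$ by $s_i$.
\end{proposition}

\begin{proof}
If $0<\xi<1/u$, then $k=0$ and $y<a\le y_*$, so case~I gives $\xi_+=F_1(\xi)$. If $\ell\le\xi\le0$, then $k=1$ and $y>11/6$, so case~III gives $\xi_+=F_0(\xi)$. Lemmas~\ref{lem:round} and~\ref{lem:table} give the trial counts and the change in $H$. By \eqref{eq:invariance}, every $\xi\in(\ell,1/u)$ reaches $K$; call such a state captured.

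Every state with $k=0$ is captured, and so is the outcome of case~I. A nonterminating execution that is never captured therefore uses only cases~II and~III, always with $k\ge1$. Label a round by its case and by the exponent $k_+$ of the next round. For each label, $y\mapsto y_+$ is affine with reciprocal slope $2^{-k_+}t/\beta$, which we call its weight. The values $y\in(1,2]$ that follow a given word of labels have measure at most the product of its weights.

In case~III the weights sum to $n/\beta$. In case~II,
\[
 \frac12<\frac{\beta/2-a\theta}{n+1/2}\le z_+<\frac{\beta/2}{n+1/2}<1.
\]
So $k_+=1$, the weight is $q=(n+1/2)/(2\beta)<1/2$, and $y_+-1-\theta<D/(n+1/2)$, where
\[
 D=\beta-(n+\tfrac12)(1+\theta)=\tfrac12+(a-u\theta)+\tfrac\theta2+\theta^2\in(0,1).
\]
If case~III comes next, its exponent must satisfy $2^{-k_+}<\beta D/(n(n+1/2))$. The weights of these labels sum to at most $2D/(n+1/2)$.

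Divide the sequence of labels into blocks, each consisting of zero or more rounds of case~II followed by one of case~III. The total weight of all possible blocks is at most
\[
 \frac n\beta+\frac{q}{1-q}\cdot\frac{2D}{n+1/2}
 \le\frac{n+2D}{\beta}<\frac{n+2}{\beta}<1.
\]
The values of $y$ with infinitely many blocks thus form a null set. Those that eventually stay in case~II form a countable set, since that map is expanding.

Finally, for a fixed initial sign and a fixed finite history of test outcomes, the current $\tstar$ is a nonconstant affine function of the initial $\tstar$. There are countably many histories. Hence null sets of states pull back to null sets of initial data, and almost no execution meets an endpoint of an acceptance interval. Away from those endpoints, capture is an open condition.
\end{proof}

Let $R$ be the first-return map of $F$ to $J=(\ell,0]$. It equals $F_1^dF_0$ on finitely many consecutive half-open intervals, its \emph{branches}, indexed by $d$. The index is bounded uniformly on compact subsets of $\Wn$, because $\xi-F_1(\xi)\ge m-F_1(m)>0$ on $[0,m]$. All slopes of $R$ are at least $s_0>2$. The branch images therefore have total length greater than $2|J|$, and there are at least three branches. The first image has right endpoint $0$, the last has left endpoint $\ell$, and every middle branch maps onto $J$.

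\begin{lemma}[Dynamics in the trap]\label{lem:ergodic}
Let $u\in\Wn$.
\begin{enumerate}
\item Finitely many iterates of any nondegenerate interval in $K$ cover $(\ell,m]$.
\item There are two periodic orbits in $(\ell,m)\setminus\{0\}$ that use $F_0$ with different frequencies.
\item The fixed space in $L^1(K)$ of the transfer operator $\Lop g(\xi)=\sum_{F(\eta)=\xi}g(\eta)/F'(\eta)$ is spanned by a probability density $w$ that is positive almost everywhere. Almost every orbit uses $F_0$ with frequency $p(u):=\int_\ell^0w\in(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Part of any interval reaches $J$. An interval in $J$ that meets at most two branches has a piece whose $R$-image is at least $s_0/2>1$ times as long as the whole interval. Repeating this, we obtain an interval that meets three branches, and its image covers $J$. Next, $F_1(m)-F_0(\ell)=(s_1-1)m-(s_0-1)\ell>0$. So $F(J)$ contains $(F_1(m),m]$, and finitely many iterates of this interval cover $(0,m]$.

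(2) A middle branch $R_d$ has a fixed point $\xi_*$ in its interior. Some other branch $R_{d'}$ has $\xi_*$ in the interior of its image. Indeed, either there is a second middle branch, or the two outer images have total length greater than $|J|$. For large $N$, the contraction $R_d^{-N}R_{d'}^{-1}$ maps a small closed neighborhood of $\xi_*$ into itself. Its fixed point gives a periodic orbit that uses $d'$ once and $d$ exactly $N$ times. Both orbits stay in the interiors of the branches, and their frequencies differ because $d'\ne d$.

(3) We use the theorem of Lasota and Yorke~\cite{LY1973}: for an interval map with finitely many $C^2$ pieces and $\inf|F'|>1$, the Ces\`aro averages of $\Lop^jg$ converge in $L^1$, for each $g\in L^1$, to a fixed function of bounded variation. So a fixed density exists, and all fixed functions have bounded variation. A nonzero nonnegative fixed function is then positive on an interval, hence almost everywhere by (1). If $g$ is fixed, so is $|g|$, since $|g|\le\Lop|g|$ and the integrals agree. Therefore no fixed function changes sign, and the fixed space is one-dimensional. The invariant measure $w\,d\xi$ is thus ergodic, and Birkhoff's theorem gives the frequency.
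\end{proof}

\begin{theorem}[Almost-sure rate and sharp lower bound]\label{thm:rate}
Let $n\ge5$ and $u\in\Wn$. Almost every initialization has the rate $r(u)$ given by
\begin{equation}\label{eq:rate}
 -\ln r(u)=\frac{p(u)\ln s_0+(1-p(u))\ln s_1}{p(u)N_0+(1-p(u))N_1}.
\end{equation}
If $n$ is even and $u=u_n$, then every execution starting in $\mathcal U_u$ has
\begin{equation}\label{eq:slow}
 \kappa=2u\ln u+O(u),
\end{equation}
with an absolute implied constant.
\end{theorem}

\begin{proof}
In the trap, the value of $f_u$ at the start of a round is comparable to $H$, and rounds have bounded length. So \eqref{eq:rate} follows from Proposition~\ref{prop:capture} and Lemma~\ref{lem:ergodic}, null sets being pulled back as before.

At $u=u_n$, the fixed point of $F_1$ is $1/u$ by \eqref{eq:endpoints}. Since $\delta=a^2/u$ and $\theta=a/u$,
\[
 \frac1u-m=\frac{a}{nu},\qquad s_0|\ell|=O(n^{-2}).
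\]
Thus $1/u-F_0(\xi)\asymp n^{-2}$ for every $\xi\in J$. The return index $d$ is the least integer with $s_1^d(1/u-F_0(\xi))\ge1/u$, so $s_0s_1^d\asymp n$. As $\ln s_1=1/n+O(n^{-2})$, we get $d=n\ln n+O(n)$. For even $n$, \eqref{eq:nu} gives $N_1=2\log_2n+O(1)$. Each return to $J$ therefore lowers $\log_2H$ by $\log_2n+O(1)$ and uses
\[
 N_0+dN_1=\bigl(n\ln n+O(n)\bigr)\bigl(2\log_2n+O(1)\bigr)
\]
trials. Dividing gives \eqref{eq:slow}.
\end{proof}

The right side of \eqref{eq:rate} is a smooth function of $(u,p)$. Its derivative in $p$ has the sign of
\begin{equation}\label{eq:monotone}
 N_1\ln s_0-N_0\ln s_1>0,
\end{equation}
where the inequality follows from $N_0\le2N_1$ and $s_1^2<s_0$. By the implicit function theorem, $r$ and $p$ are differentiable at the same points. It remains to study $p$.

\section{Dependence of the rate on the tilt}\label{sec:rough}

Fix a nondegenerate compact interval $W\subset\Wn$. Implied constants in this section may depend on $W$. Write $\Omega(h)=h\ln(1/h)$, with $\Omega(0)=0$. This function increases on $[0,1/5]$, and $|K|\le1/5$. Also write $\gamma_0=m$ and $\gamma_1=\ell$.

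A \emph{path} is a sequence of points $\xi_j\in K$ and symbols $\omega_j\in\{0,1\}$, $j\ge0$, such that
\[
 \xi_{j+1}=F_{\omega_j}(\xi_j),\qquad
 \xi_j\le0\ \text{ if }\omega_j=0,\qquad
 \xi_j\ge0\ \text{ if }\omega_j=1.
\]
Thus a path is an orbit that may use either formula at $0$. Put $\Lambda_j=\prod_{i<j}s_{\omega_i}$. These products grow exponentially, uniformly on $W$. A \emph{critical pair} consists of two paths starting at $0$, marked $-$ and $+$, with $\omega_0^-=0$ and $\omega_0^+=1$.

The next lemma rests on a series for the invariant density of the kind found by Parry~\cite{Parry1964} and G\'ora~\cite{Gora2009}.

\begin{lemma}[Frequency formula]\label{lem:balance}
For a critical pair, the sums $U_i=\sum_{j:\,\omega_j=i}1/\Lambda_{j+1}$, $i=0,1$, are the same along both paths. Moreover,
\begin{align}
 \Delta:=\sum_j\frac{\xi_j^-}{\Lambda_j^-}-\sum_j\frac{\xi_j^+}{\Lambda_j^+}&>0,\label{eq:Delta}\\
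 \sum_j\frac{\min(\xi_j^-,0)}{\Lambda_j^-}-\sum_j\frac{\min(\xi_j^+,0)}{\Lambda_j^+}&=p(u)\Delta.\label{eq:balance}
\end{align}
\end{lemma}

\begin{proof}
Telescoping $1/\Lambda_j$ and $\xi_j/\Lambda_j$ along either path gives
\[
 (s_0-1)U_0+(s_1-1)U_1=1,\qquad mU_0+\ell U_1=0.
\]
Since $\ell<0<m$, this system has a unique solution.

Let $\chi_\eta=\mathbf 1_{(0,\eta)}$ for $\eta\ge0$ and $\chi_\eta=-\mathbf 1_{(\eta,0)}$ for $\eta<0$. Then $\Lop\chi_{\xi_j}=(\chi_{\xi_{j+1}}-\chi_{\gamma_{\omega_j}})/s_{\omega_j}$ almost everywhere. Hence the functions $g^\pm=\sum_j\chi_{\xi_j^\pm}/\Lambda_j^\pm$ satisfy
\[
 \Lop g^\pm=g^\pm-U_0\chi_m-U_1\chi_\ell.
\]
Their difference $g=g^--g^+$ is fixed by $\Lop$ and has integral $\Delta$, so $g=\Delta w$. Integrating over $[\ell,0]$ gives \eqref{eq:balance}.

The left limit of $g$ at $m$ is
\[
 \sum_{j:\,\xi_j^-=m}\frac1{\Lambda_j^-}-\sum_{j:\,\xi_j^+=m}\frac1{\Lambda_j^+}.
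\]
The first sum is at least $1/s_0$. A path can reach $m$ only from $0$ with the symbol $0$, and the path $+$ uses a further symbol $0$ at $\xi_1^+=\ell$. So the second sum is at most $\sum_{i\ge2}s_0^{-i}<1/s_0$. Thus $g>0$ near $m$, and $\Delta>0$.
\end{proof}

The triples consisting of $u\in W$ and a critical pair form a compact set in the product topology, and the series above are continuous on it. Therefore $\Delta$ is bounded away from zero and $p$ is continuous on $W$.

Define
\begin{equation}\label{eq:Phi}
 \psi_u(\xi)=\min(\xi,0)-p(u)\xi,\qquad
 \Phi_u(\xi)=\sum_{j\ge0}\frac{\psi_u(\xi_j)}{\Lambda_j},
\end{equation}
where the sum is along any path starting at $\xi\in K_u$. Two such paths can separate only at $0$, and by \eqref{eq:balance} their sums agree. So $\Phi_u$ is well defined. The same compactness argument shows that it is jointly continuous in $(u,\xi)$. On the closed domain of each formula $F_i$,
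\begin{equation}\label{eq:functional}
 \Phi_u(\xi)=\psi_u(\xi)+\frac{\Phi_u(F_i(\xi))}{s_i}.
\end{equation}
Thus $\Phi_u$ is a function of Takagi type. Equations like \eqref{eq:functional}, and the regularity of their solutions, are studied in~\cite{BS2008,GRS2021}; we prove what we need directly.

For a function $g$ on a nondegenerate compact interval $I$, put
\[
 \rough(g;I)=\limsup_{h\downarrow0}\frac{\sup\{|g(\xi)-g(\eta)|:\xi,\eta\in I,\ |\xi-\eta|\le h\}}{\Omega(h)}.
\]
Adding a Lipschitz function does not change $\rough$. Multiplying $g$ by $A$, or making an affine substitution of slope $A\ne0$, multiplies $\rough$ by $|A|$. On a finite union of closed intervals, $\rough$ is the maximum of its values on the pieces, because
\begin{equation}\label{eq:concave}
 \Omega(h_1)+\Omega(h_2)\le\Omega(h_1+h_2)+(h_1+h_2)\ln2.
\end{equation}

\begin{lemma}[Uniform roughness]\label{lem:rough}
We have $|\Phi_u(\xi)-\Phi_u(\eta)|=O(\Omega(|\xi-\eta|))$, uniformly for $u\in W$ and $\xi,\eta\in K_u$. For each $u$, the number $\rough(\Phi_u;I)$ has the same value $\rough_u\in(0,\infty)$ for all nondegenerate compact intervals $I\subset K_u$.
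\end{lemma}

\begin{proof}
Drop the subscript $u$. On the closure of a branch of $R$ with slope $\sigma$, \eqref{eq:functional} shows that $\Phi-\sigma^{-1}\Phi\circ R$ is affine, with slope bounded in absolute value by a constant $A$. The lengths of the middle branches are bounded below by some $h_0>0$. Choose $C$, independent of $u\in W$, with
\[
 C\,\Omega(h_0)\ge2\sup|\Phi|,\qquad C\ln(s_0/2)\ge A.
\]
Let $E$ be the maximum of $|\Phi(\xi)-\Phi(\eta)|-C\Omega(|\xi-\eta|)$ over $\xi,\eta\in[\ell,0]$, and suppose $E>0$. A maximizing pair has $h=|\xi-\eta|<h_0$. The interval between its points thus splits into at most two pieces, of lengths $h_i$, on which $R$ has slopes $\sigma_i\ge s_0$. By \eqref{eq:concave},
\begin{align*}
 |\Phi(\xi)-\Phi(\eta)|
 &\le Ah+\sum_i\frac{E+C\Omega(\sigma_ih_i)}{\sigma_i}\\
 &\le\frac{2E}{s_0}+C\Omega(h)+h\Bigl(A-C\ln\frac{s_0}2\Bigr).
\end{align*}
This gives $E\le2E/s_0$, a contradiction. The bound extends to $K$ by \eqref{eq:functional}, since $(0,m]$ is a union of boundedly many intervals, each mapped into $J$ by a power of $F_1$.

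By \eqref{eq:functional}, $\rough(\Phi;\cdot)$ is unchanged when an interval on one side of $0$ is replaced by its image. Lemma~\ref{lem:ergodic}(1) therefore gives $\rough(\Phi;I)=\rough(\Phi;K)$.

By Lemma~\ref{lem:ergodic}(2), there is a periodic point $\xi_*$ whose orbit lies in $(\ell,m)\setminus\{0\}$ and has frequency $p_*\ne p$. Let $N$ be its period and $\Lambda$ its multiplier. For small $h>0$, \eqref{eq:functional} shows that $G(h)=(\Phi(\xi_*+h)-\Phi(\xi_*))/h$ satisfies
\[
 G(h/\Lambda)=G(h)+N(p_*-p).
\]
Iterating gives $\rough(\Phi;K)\ge N|p_*-p|/\ln\Lambda>0$.
\end{proof}

From now on, use for each $u$ the critical pair whose paths follow $F$ after the first step. For a fixed sign, a \emph{cylinder of level $j\ge1$} is a nonempty set consisting of all $u\in W$ with prescribed symbols $\omega_0,\dots,\omega_{j-1}$. On it, $\xi_j$ and $\Lambda_j$ are given by smooth formulas in $u$. Derivatives refer to these formulas, with the symbols held fixed.

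\begin{lemma}[Unequal speeds]\label{lem:speed}
Every cylinder is an interval. On a cylinder of level $j$, uniformly in $j$,
\begin{equation}\label{eq:distortion}
 -\xi_j'\asymp\Lambda_j,\qquad \sup\Lambda_j=O(\inf\Lambda_j),\qquad
 (\xi_j/\Lambda_j)',\ (\xi_j/\Lambda_j)''=O(1).
\end{equation}
For each $u\in W$, the limits $V^\pm=\lim_j(\xi_j^\pm/\Lambda_j^\pm)'$ exist and satisfy
\begin{equation}\label{eq:speeds}
 V^+<V^-<0.
\end{equation}
\end{lemma}

\begin{proof}
Differentiating the recursion gives
\begin{equation}\label{eq:derivative}
 \frac{\xi_j'}{\Lambda_j}=\sum_{i<j}\frac{s_{\omega_i}'\xi_i+\gamma_{\omega_i}'}{\Lambda_{i+1}}.
\end{equation}
Each numerator is $(2\beta'\xi_i-\delta')/n$ or $(\beta'\xi_i-\delta')/(n+1)$. By \eqref{eq:delta}, it lies between two negative constants. This proves the first estimate. In particular $\xi_j$ is strictly decreasing, so by induction the cylinders are intervals.

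Since $\xi_j$ is bounded, a cylinder $I$ has length $O(1/\inf_I\Lambda_j)$, which is exponentially small in $j$. On $I$, the function $\Lambda_j$ is a constant multiple of $\beta^j$. Its logarithm therefore varies by $O(j|I|)=O(1)$. The last estimate follows by differentiating $\xi_j/\Lambda_j=\sum_{i<j}\gamma_{\omega_i}/\Lambda_{i+1}$ term by term.

Finally, $(\xi_j/\Lambda_j)'-\xi_j'/\Lambda_j=O(j/\Lambda_j)\to0$. So the limits exist and are negative. Since $s_i'/s_i=\beta'/\beta$, \eqref{eq:derivative} yields
\[
 V^\pm=\frac{\beta'}{\beta}\sum_i\frac{\xi_i^\pm}{\Lambda_i^\pm}+m'U_0+\ell'U_1.
\]
By Lemma~\ref{lem:balance}, $V^--V^+=\Delta\beta'/\beta>0$.
\end{proof}

We next find small scales at which neither path changes its symbols prematurely. Parameter partitions of this type are standard; see Schnellmann~\cite{Schnellmann2011}.

\begin{lemma}[Common scales]\label{lem:scales}
For almost every $u\in W$ there are a sequence $h\downarrow0$ and levels $j^\pm=j^\pm(h)$ with the following properties. For each sign, $[u-h,u+h]$ lies in one cylinder of level $j^\pm$, and $h\Lambda^\pm_{j^\pm}(u)$ stays between two positive constants, which may depend on $u$.
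\end{lemma}

\begin{proof}
Fix a sign. The cylinders, labelled by their levels, form a tree in which each node has at most two children. Give a node $I$ of level $j$ the height $\inf_I\Lambda_j$. From parent to child, the height grows by a bounded factor that is at least $\min_Ws_1>1$. If the new symbol is $0$, the factor is at least $s_*:=\min_Ws_0>2$. For large $X$, let $\mathcal Q(X)$ consist of the nodes at which the height first reaches $X$. This is a finite partition of $W$, and $\Lambda_j\asymp X$ on each of its members.

Put $\alpha=\ln2/\ln s_*<1$, and fix $M>1$ with $2M^\alpha\le M/2$. We claim that
\begin{equation}\label{eq:count}
 \#\mathcal Q(MX)\le\frac M2\,\#\mathcal Q(X)+O(X).
\end{equation}
Let $I\in\mathcal Q(X)$ have length at most $\varepsilon_0/X$. On any descendant of height less than $MX$, including $I$ itself, the range of $\xi_j$ has length $O(M\varepsilon_0)$ by \eqref{eq:distortion}. Suppose such a node has two children, so that this range contains $0$. On the child with symbol $1$ we then have $\xi_{j+1}=\ell+O(M\varepsilon_0)<0$, once $\varepsilon_0$ is fixed small enough. That child has only one child, with symbol $0$.

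Hence a symbol $0$ is added between any two successive branchings along a line of descent. Such a line has at most $1+\ln M/\ln s_*$ branchings below height $MX$. So $I$ contains at most $2M^\alpha\le M/2$ members of $\mathcal Q(MX)$. There are at most $|W|X/\varepsilon_0$ longer members of $\mathcal Q(X)$, and each contains boundedly many members of $\mathcal Q(MX)$. This proves \eqref{eq:count}, and hence $\#\mathcal Q(M^i)=O(M^i)$.

Let $B_i(\varepsilon)$ be the set of $u\in W$ within $\varepsilon M^{-i}$ of an endpoint of a member of $\mathcal Q(M^i)$, for either sign. Its measure is $O(\varepsilon)$, uniformly in $i$. By Fatou's lemma, the same bound holds for the set of points lying in all but finitely many $B_i(\varepsilon)$. Letting $\varepsilon\downarrow0$, we see that almost every $u$ lies outside $B_i(\varepsilon)$ for some $\varepsilon>0$ and infinitely many $i$. For these $i$ take $h=\varepsilon M^{-i}$.
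\end{proof}

We can now prove the main result.

\begin{theorem}[Regularity of the almost-sure rate]\label{thm:main}
Let $n\ge5$, and let $r$ be the almost-sure rate \eqref{eq:rate} on $\Wn$.
\begin{enumerate}
\item For every compact interval $W\subset\Wn$ there is a constant $C$ such that
\[
 |r(u)-r(v)|\le C\,|u-v|\ln\frac1{|u-v|}
 \qquad\text{for all distinct }u,v\in W.
\]
\item The set of points of $\Wn$ at which $r$ is differentiable has measure zero.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:rate} and \eqref{eq:monotone}, it suffices to prove both statements for $p$ on $W$.

(1) We may assume that $h=|u-v|$ is small. Take either path of the critical pair for $v$, and let $\tilde\xi_j$ be the point of $K_u$ nearest to $\xi_j$. It has the same sign as $\xi_j$ and is within $O(h)$ of it. The formula $F_{\omega_j}$ for the tilt $u$ sends $\tilde\xi_j$ to a point of $K_u$ within $O(h)$ of $\tilde\xi_{j+1}$. By \eqref{eq:functional} and Lemma~\ref{lem:rough},
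\[
 \psi_u(\xi_j)=\Phi_u(\tilde\xi_j)-\frac{\Phi_u(\tilde\xi_{j+1})}{s_{\omega_j}(v)}+O(\Omega(h)).
\]
Dividing by $\Lambda_j(v)$ and summing gives
\[
 \sum_j\frac{\psi_u(\xi_j)}{\Lambda_j(v)}=\Phi_u(0)+O(\Omega(h)).
\]
Subtract these identities for the two signs. Lemma~\ref{lem:balance} at $v$ gives $(p(v)-p(u))\Delta(v)=O(\Omega(h))$, and $\Delta$ is bounded away from zero.

(2) Let $u$ satisfy the conclusion of Lemma~\ref{lem:scales}, and suppose that $p$ is differentiable at $u$. We work along the sequence $h$ from that lemma, for which $j^\pm\to\infty$ and $j^\pm=O(\ln(1/h))$. For $v\in[u-h,u+h]$, iterating \eqref{eq:functional} along either path, with $j=j^\pm$, gives
\[
 \Phi_v(0)=\sum_{i<j}\bigl(1-\omega_i-p(v)\bigr)\frac{\xi_i(v)}{\Lambda_i(v)}
 +\frac{\Phi_v(\xi_j(v))}{\Lambda_j(v)}.
\]
The symbols in this formula do not depend on $v$. Subtracting the two identities, we obtain
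\begin{equation}\label{eq:exact}
 \frac{\Phi_v(\xi^-_{j^-}(v))}{\Lambda^-_{j^-}(v)}
 -\frac{\Phi_v(\xi^+_{j^+}(v))}{\Lambda^+_{j^+}(v)}
 =p(v)Q_h(v)-P_h(v),
\end{equation}
where $P_h$ and $Q_h$ are signed sums of $O(\ln(1/h))$ terms $\xi_i/\Lambda_i$. They are uniformly bounded, and by \eqref{eq:distortion} their first two derivatives are $O(\ln(1/h))$.

Put $v=u+h\tau$ with $\tau\in[-1,1]$. By assumption, $p(v)=p(u)+p'(u)h\tau+o(h)$. Taylor's formula now shows that the right side of \eqref{eq:exact} differs from an affine function of $\tau$ by $o(h)$, uniformly in $\tau$.

Pass to a subsequence along which
\[
 h\Lambda^\pm_{j^\pm}(u)\to\lambda^\pm\in(0,\infty),\qquad
 \xi^\pm_{j^\pm}(u)\to\eta^\pm.
\]
For either sign we have $\Lambda_j(v)/\Lambda_j(u)=1+O(jh)\to1$, and Lemma~\ref{lem:speed} gives
\[
 \frac{\xi_j(v)}{\Lambda_j(v)}=\frac{\xi_j(u)}{\Lambda_j(u)}+V^\pm h\tau+o(h).
\]
Hence $\xi^\pm_{j^\pm}(v)\to\eta^\pm+\lambda^\pm V^\pm\tau$ uniformly in $\tau$, and these limits lie in $K_u$. By the joint continuity of $\Phi$, the left side of \eqref{eq:exact}, divided by $h$, converges uniformly to $G^--G^+$, where
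\[
 G^\pm(\tau)=\frac{\Phi_u(\eta^\pm+\lambda^\pm V^\pm\tau)}{\lambda^\pm}.
\]
Thus $G^--G^+$ is a uniform limit of affine functions, and so is affine. It follows that $\rough(G^-;[-1,1])=\rough(G^+;[-1,1])$. By Lemma~\ref{lem:rough}, this says that
\[
 |V^-|\,\rough_u=|V^+|\,\rough_u,\qquad 0<\rough_u<\infty,
\]
which contradicts \eqref{eq:speeds}.
\end{proof}

\section{Consequence for the Lewis--Overton rate function}\label{sec:consequence}

\begin{corollary}\label{cor:conjecture}
Let $n\ge5$. Suppose that $\bar r:\Wn\to\mathbb R$ is such that, for each $u\in\Wn$, the initializations with rate $\bar r(u)$ form a set of positive measure. Then $\bar r$ is continuous and has infinite variation on every nondegenerate subinterval of $\Wn$. In particular, it is neither monotone nor Lipschitz on any such subinterval.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:rate} forces $\bar r=r$. A function of bounded variation is differentiable almost everywhere, so the assertions follow from Theorem~\ref{thm:main}.
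\end{proof}

The exceptional null set in Theorem~\ref{thm:rate} is nonempty. The fixed point $\xi=-m/(s_0-1)$ of $F_0$ has $k=1$ and falls in case~III. It gives a periodic execution that uses only $F_0$, and by \eqref{eq:monotone} its rate is strictly smaller than $r(u)$.

The cost \eqref{eq:slow} also depends strongly on the position of the tilt between two integers. At $u=n+1/2$ with $n\ge5$, Lemma~\ref{lem:table} shows that a round with $k=0$ leads to $z_+<\beta(a-1/2)/(n+1)<1$. At least every other round then has $k\ge1$, and the proof of Proposition~\ref{prop:upper} gives $\kappa=O(\ln u)$ for every nonterminating execution. For even $n$, moving the tilt from $n+1/2$ to $u_n$ therefore multiplies the cost of almost every execution by a factor of order at least $u$.

On the intervals $\Wn$, then, initialization independence holds almost surely, but the resulting rate function is almost nowhere differentiable. The proof uses periodic executions with different rates, the phenomenon found by Chen: they make $\rough_u$ positive, and so affect the typical rate although they occupy a null set. We have not determined whether $r$ has any point of differentiability in $\Wn$. Outside these intervals the dynamics can involve more than two critical orbits, and excluding cancellation among them would need a further argument.

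\end{document}
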